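# THE MONTE CARLO BARRIER: LOWER BOUNDS FOR THE RANDOMNESS OF ROTATION-BASED QUANTIZATION AND FOR EUCLIDEAN SECTIONS OF ℓ₁

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage randomized Hadamard transform uses $2d$ random bits and matches the quantization distortion of a Haar rotation within $O(1/d)$ on every input. We determine how much randomness such a guarantee needs. Fix a bit-width and its Lloyd–Max codebook. For every distribution on $N$ orthogonal matrices, some unit input has distortion at least $c/\sqrt N-C/d$ away from the Haar value. A random list of rotations attains $O(1/\sqrt N)$. Hence a two-sided gap $\varepsilon\ge1/d$ costs $2\log_2(1/\varepsilon)+O(1)$ random bits. If only the excess over Haar must be $O(1/d)$, then $(2+o(1))\log_2d$ bits are necessary, and a non-explicit list of two-stage Hadamard transforms attains this.

At one bit the proof needs no orthogonality and extends to higher accuracy. For fixed $A$, large $d$ and $d^{-A}\le\varepsilon\le1$, every linear $(1+\varepsilon)$-embedding of $\ell_2^d$ into $\ell_1^M$ has $M=\Omega_A(d/\varepsilon^2)$. Gordon's bound in Dvoretzky's theorem for $\ell_1$ is therefore optimal among all subspaces in this range. The same lower bound holds for $\ell_p$ when $p$ is not an even integer, and for spherical cap discrepancy. The proofs test the rotations on Gaussian inputs whose covariance is aligned with the Hessian of the loss.

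## 1 INTRODUCTION

DRIVE, EDEN and TurboQuant (Vargaftik et al., 2021; 2022; Zandieh et al., 2026) rotate a vector at random and round each coordinate. Under a Haar rotation all unit inputs have the same expected distortion. The two-stage randomized Hadamard transform (two-RHT) reproduces this value within $O(d^{-1/2})$ by the results of Ben-Basat et al. (2026), and Anonymous (2026) improved the bound to $O(1/d)$. These papers analyze a given family of rotations. We ask about the best possible one: *how many rotations does it take to match Haar on every input?*

A list of $N$ independent Haar rotations has worst-case gap $O(N^{-1/2})$, the Monte Carlo rate. There are reasons to hope for better. Every orthogonal matrix handles the quadratic part of the loss exactly. Spherical designs cancel any fixed number of further moments with polynomially many points. The $O(1/d)$ bound also shows that the loss can converge much faster than the coordinate law.

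The usual mean-square argument cannot decide the question. For a random list, the gap on a typical input is only $O((Nd)^{-1/2})$. A sharp lower bound has to find, for an arbitrary list, inputs that are $\sqrt d$ times worse than this.

**Table 1:** Upper and lower bounds. The bit-width is fixed.

| problem | upper bound | lower bound proved here | range |
|---|---|---|---|
| rotations for two-sided gap $\varepsilon$ | $O(\varepsilon^{-2})$ (Proposition 1) | $\Omega(\varepsilon^{-2})$ | $\varepsilon\ge1/d$; at one bit, $\varepsilon\ge d^{-A}$ |
| random bits for excess $O(1/d)$ | $2d$ (Anonymous, 2026); $(2+o(1))\log_2d$ (Proposition 1) | $(2-o(1))\log_2d$ | $d\to\infty$ |
| dimension for $\ell_2^d\to\ell_1$, distortion $1+\varepsilon$ | $O(d/\varepsilon^2)$ (Gordon, 1985) | $\Omega_A(d/\varepsilon^2)$ | $\varepsilon\ge d^{-A}$, $d$ large |
| points for cap discrepancy $\varepsilon$ | $O(d/\varepsilon^2)$ (Talagrand, 1994) | $\Omega_A(d/\varepsilon^2)$ | $d^{-A}\le\varepsilon\le\varepsilon_0$, $d$ large |

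We show that such inputs exist. Our contributions:

- **The Monte Carlo rate is optimal down to gap $1/d$** (Theorem 1). At every bit-width, any $N$ rotations with any probabilities leave a Lloyd–Max gap of absolute value at least $c_b/\sqrt N-C_b/d$ on some input.
- **The exponent is the same for excess distortion** (Theorem 2). Some input is worse than Haar by at least $cN^{-1/2-\delta}-C/d$, for any fixed $\delta>0$. This determines the seed length of the $O(1/d)$ guarantee to first order (Corollary 1).
- **Random subspaces of $\ell_1$ are optimal at polynomial accuracy** (Theorem 3 and Corollary 2). To our knowledge, this is the first lower bound of order $d/\varepsilon^2$ for arbitrary linear embeddings of $\ell_2^d$ into $\ell_1$. The bound $c(d)\,\varepsilon^{-2(d-1)/(d+2)}$ of Bourgain et al. (1989) treats $d$ as fixed.

**What is not new.** The split of the loss into a quadratic and a concave part is due to Ben-Basat et al. (2026). The kink estimates in Section 2 are due to Anonymous (2026). Our upper bounds use standard concentration, including an argument of Schechtman (1989). Mean-square lower bounds from positive kernels go back to Welch (1974) and Bourgain et al. (1989). Finding extreme values on the sphere through the Hessian spectrum is an idea from Subag (2021), who used it for random functions. The new step is to control the higher-order terms for an arbitrary deterministic configuration, using the assumed guarantee itself.

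## 2 Setting

Let $d\ge3$, let $\sigma$ be the uniform measure on $\mathbb S^{d-1}$, and let $P_d$ be the law of $\sqrt d\,a_1$ for $a\sim\sigma$. Let $c_1<\dots<c_{2^b}$ be the Lloyd–Max codebook of $P_d$. Put $B=\max_i|c_i|$ and $L(y)=\min_i(y-c_i)^2$.

An *$N$-rotation scheme* is a distribution $\nu$ on at most $N$ orthogonal matrices. The matrix $\Pi\sim\nu$ is drawn independently of the input. A scheme using $r$ random bits has $N\le2^r$. For a unit input $x$, define
$$\mathrm{gap}(x):=\mathbb E_{\Pi\sim\nu}\,\frac1d\sum_jL\big(\sqrt d\,(\Pi x)_j\big)-\mathbb E_{P_d}L .$$
Its average over $x\sim\sigma$ is zero. We study $\varepsilon(\nu):=\sup_x|\mathrm{gap}(x)|$ and the *excess* $\varepsilon_+(\nu):=\sup_x\mathrm{gap}(x)\ge0$.

We use three facts from Anonymous (2026, Lemmas 2–4 and Proposition 1). Here $G\sim N(0,1)$, the $\eta_k$ are independent signs, $H$ is the normalized Hadamard matrix, and $D$ is a random sign diagonal.

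- **(K1)** With $t_i=(c_i+c_{i+1})/2$ and $w_i=c_{i+1}-c_i$, one has $L(y)=y^2+g(y)$, where $g(y)=g(0)-\sum_iw_i(|y-t_i|-|t_i|)$ and $\sum_iw_i=2B$.
- **(K2)** For unit $u$ and all $t$, $\mathbb E|\sum_k\eta_ku_k-t|$ is within $4.59\|u\|_4^4$ of $\mathbb E|G-t|$. For $Y\sim P_d$, $\mathbb E|Y-t|$ is within $14/d$ of $\mathbb E|G-t|$.
- **(K3)** $\mathbb E\|HDx\|_4^4\le3/d$ for every unit $x$.

Let $\mu$ be the law of a uniformly chosen row of $\Pi\sim\nu$. It has at most $Nd$ atoms, and
$$\int aa^\top d\mu(a)=\frac Id,\qquad \mathrm{gap}(x)=\int g\big(\sqrt d\,\langle a,x\rangle\big)\,d(\mu-\sigma)(a).\tag{1}$$

For a subspace $V$ of dimension $k$, write $I_V$ for the orthogonal projector. The *traceless compression* of a symmetric matrix $A$ is $A^V:=I_VAI_V-\frac{\operatorname{tr}(I_VA)}kI_V$. The *probes* on $V$ are
$$\mathcal S(V):=\{S=S^\top:\ S=I_VSI_V,\ \operatorname{tr}S=0,\ S\succeq-\tfrac12I_V,\ \|S\|_F^2\le k\}.$$
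We write $s_a:=a^\top Sa$ and $\langle A,S\rangle:=\operatorname{tr}(AS)$. Schatten norms are denoted $\|\cdot\|_{S_q}$.

## 3 Lower bounds at every bit-width

Under a Gaussian input $N(z,I+S)$, row $a$ sees a Gaussian with mean $\langle a,z\rangle$ and variance $1+s_a$. To first order in $S$, the expected loss changes by $\langle A(z),S\rangle$, where $A(z)$ is half the Hessian of the smoothed loss. We may choose $S$ after seeing $z$, and this gains the missing factor $\sqrt d$.

**Lemma 1** (Probe lemma). *For every symmetric $A$ and every subspace $V$ of dimension $k$,*
$$\sup_{S\in\mathcal S(V)}|\langle A,S\rangle|\ge\sqrt{k/8}\;\|A^V\|_F,\qquad \sup_{S\in\mathcal S(V)}\langle A,S\rangle\ge\tfrac14\|A^V\|_{S_1}.$$

The probes are not small perturbations: their operator norm can be of order $\sqrt d$. The second-order remainder could therefore cancel the gain. This remainder is bounded by a constant times $\int\Psi(s_a)\,d\mu$, where $\Psi(s):=\min(s^2,|s|)$. The next lemma shows that a Lloyd–Max quantizer pays for the same quantity in distortion.

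**Lemma 2** (Variance mismatch). *Let $h(v):=\mathbb E\,g(\sqrt v\,G)$. For every $b$ there is $c_b>0$ such that, for all large $d$ and all $s\ge-\frac12$,*
$$h(1+s)-h(1)-h'(1)s\ \ge\ c_b\,\Psi(s).$$

**Theorem 1** (Monte Carlo barrier). *For every $b\ge1$ there are $c_b,C_b>0$ such that, for all $d$ and $N$, every $N$-rotation scheme with the $b$-bit Lloyd–Max codebook satisfies*
$$\varepsilon(\nu)\ \ge\ \frac{c_b}{\sqrt N}-\frac{C_b}d .$$

*Proof outline (Section A.3).* Let $\tilde\varepsilon=\varepsilon(\nu)+1/d$. By (K2), Gaussian inputs can be moved onto the sphere at an average cost of $O(1/d)$. Lemma 2 then gives $\int\Psi(s_a)\,d\mu=O(\tilde\varepsilon)$ for every probe. So the linearization is accurate to $O(\tilde\varepsilon)$, and Lemma 1 bounds the traceless Hessian by $O(\tilde\varepsilon/\sqrt d)$ in Frobenius norm. On the other hand, $Nd$ atoms cannot cancel a Hermite component of high enough fixed degree. That component has norm $\Omega((Nd)^{-1/2})$. □

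Theorem 1 leaves open whether the exceptional inputs are better or worse than Haar. Worse inputs exist, at nearly the same rate.

**Theorem 2** (Excess distortion). *For every $b\ge1$ and $\delta>0$ there are $c,C>0$ such that, for all $d$ and $N$, every $N$-rotation scheme with the $b$-bit Lloyd–Max codebook satisfies $\varepsilon_+(\nu)\ge cN^{-1/2-\delta}-C/d$.*

**Proposition 1** (Matching lists). *There is an absolute constant $C$ with the following properties.*

*(a) For all $d$ and $N$, the uniform distribution on some list of $N$ rotations has $\varepsilon(\nu)\le CB/\sqrt N$.*

*(b) If $d\ge4$ is a power of 2, the uniform distribution on some list of $N$ two-RHTs $HD'HD$ has $\varepsilon(\nu)\le CB/d$, for any given $N\ge d^2\log^2d$.*

**Corollary 1** (Seed length). *Fix $b$. For $1/d\le\varepsilon\le1$, the least number of random bits that achieves $\varepsilon(\nu)\le\varepsilon$ is $2\log_2(1/\varepsilon)+O_b(1)$. The guarantee $\varepsilon_+(\nu)=O(1/d)$ requires $(2-o(1))\log_2d$ bits. For $d$ a power of 2, two-RHTs achieve it with $2\log_2d+O(\log\log d)$ bits.*

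*Proof.* If $\varepsilon(\nu)\le\varepsilon$ and $\varepsilon\ge1/d$, Theorem 1 gives $c_b/\sqrt N\le(1+C_b)\varepsilon$. The second lower bound follows from Theorem 2 by letting $\delta\to0$. For the upper bounds, take $N$ a power of 2 in Proposition 1. □

## 4 Euclidean sections and discrepancy

At one bit, $g$ is a constant minus a multiple of $|y|$. Homogeneity allows us to drop orthogonality and to go below $1/d$. For any probability measure $\mu$ on $\mathbb S^{d-1}$, put
$$\mathrm{disc}_p(\mu):=\sup_{\|x\|_2=1}\left|\frac{\int|\langle a,x\rangle|^p\,d\mu}{\int|\langle a,x\rangle|^p\,d\sigma}-1\right|,\qquad \mathrm{disc}_{\rm cap}(\mu):=\sup_{x,t}\big|(\mu-\sigma)\{a:\langle a,x\rangle\ge t\}\big|.$$
We replace the second-order expansion by a differentiation rule of high order. Its remainder is largest at the origin and has a fixed sign there.

**Lemma 3** (Dominated remainder). *Let $p>0$ not be an even integer, let $n>p/2$ be even, and let $U(y,v):=\mathbb E|y+\sqrt v\,G|^p$. There are nodes $\tau_j\in[0,1]$ and coefficients with $\sum_j|\alpha_j|\le2n^2$ such that*
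$$R(y,s):=s\,\partial_vU(y,1)-\sum_j\alpha_j\,U(y,1+\tau_js)$$
*satisfies $|R(y,s)|\le|R(0,s)|\le C_p(2|s|)^n$ for all $y$ and all $s\ge-\frac12$. Moreover, $R(0,\cdot)$ does not change sign.*

**Theorem 3** (Arbitrary weighted points). *Let $p>0$ not be an even integer and let $d\ge d_0(p)$. Let $d\le M\le\exp(d^{1/5})$ and $\kappa:=\log M/\log d$. Every probability measure $\mu$ on $\mathbb S^{d-1}$ with at most $M$ atoms satisfies*
$$\mathrm{disc}_p(\mu)\ge c_p\,\kappa^{-3-p/2}\sqrt{d/M},\qquad \mathrm{disc}_{\rm cap}(\mu)\ge c\,\kappa^{-3}\sqrt{d/M}.$$

Even integers must be excluded, because exact cubature formulas with $O_p(d^p)$ points exist for them.

Let $m_p(d,\varepsilon)$ be the least $M$ for which some linear map $T:\mathbb R^d\to\mathbb R^M$ satisfies $\|x\|_2\le\|Tx\|_p\le(1+\varepsilon)\|x\|_2$ for all $x$.

**Corollary 2** (The dependence on $\varepsilon$ in Dvoretzky's theorem for $\ell_p$). *Let $p\ge1$ not be an even integer, let $d\ge d_0(p)$, and let $\exp(-d^{1/6})\le\varepsilon\le1$. Then*
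$$m_p(d,\varepsilon)\ \ge\ c_p\,\frac d{\varepsilon^2}\Big(1+\frac{\log(1/\varepsilon)}{\log d}\Big)^{-p-6}.$$

Gordon (1985) gives $m_p(d,\varepsilon)\le Cd/\varepsilon^2$ for $1\le p\le2$. Hence $m_p(d,\varepsilon)=\Theta_{p,A}(d/\varepsilon^2)$ for $1\le p<2$, large $d$ and $d^{-A}\le\varepsilon\le1$. For $p=1$ this is also the number of segments needed to approximate the Euclidean ball by a zonotope.

**Corollary 3** (One bit below $1/d$). *At $b=1$, for large $d$ and $Nd\le\exp(d^{1/5})$, every $N$-rotation scheme has $\varepsilon(\nu)\ge c\,(1+\log N/\log d)^{-7/2}N^{-1/2}$.*

We have not removed the term $C_b/d$ at higher bit-widths.

**Conjecture 1.** *For fixed $b$ and $A$, every scheme with $N\le d^A$ has $\varepsilon_+(\nu)\ge c_{b,A}/\sqrt N$.*

## 5 Related work

**Rotations and randomness in quantization.** Zilca & Mendelson (2026) and Ben-Basat et al. (2026) compare two-RHT coordinates with Haar coordinates. Feng et al. (2026) analyze one dithered stage. Anonymous (2026) shows that the two-RHT gap is $\Theta(1/d)$ at one bit, which is a lower bound for that transform only. Replacing shared randomness by a short list is the idea of Newman (1991). Cherapanamjeri & Nelson (2022) prove uniform convergence for lists of Hadamard transforms with Gaussian diagonals. Kothari & Meka (2015) give explicit generators for spherical caps with nearly logarithmic seed.

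**Euclidean sections and discrepancy.** Figiel et al. (1977) embed $\ell_2^d$ almost isometrically into $\ell_1^{O(d)}$. Gordon (1985) and Schechtman (1989) obtain the dependence $\varepsilon^{-2}$. Paouris et al. (2017) study the sharp dependence for random subspaces of $\ell_p$.

For fixed $d$, the exponent of Bourgain et al. (1989) is optimal (Matoušek, 1996; Siegel, 2023). It is less than 2, so some restriction on $\varepsilon$ in Corollary 2 is necessary. Li et al. (2021) show that certain subspaces of $\ell_p$ need $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ dimensions once $d\gtrsim\log(1/\varepsilon)$. Corollary 2 has the additional factor $d$ and holds for Euclidean space itself. For caps, the classical lower bound of Beck (1984) is also a fixed-dimension result.

## 6 Limitations and conclusion

**Limitations.**
1. For $b\ge2$ the lower bounds say nothing beyond $N$ of order $d^2$, and their dependence on $b$ is not explicit.
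2. The one-sided bound loses a factor $N^\delta$.
3. The lists in Proposition 1 are not explicit. They save random bits but must be stored.
4. Dithered codebooks and rotations chosen after seeing the input are outside our model.
5. We do not determine the right power of $\kappa$ in Theorem 3.

**Conclusion.** Down to gap $1/d$, a designed family of rotations can save only a constant number of random bits over a random list, when both must match Haar from both sides. The same mechanism shows that random subspaces of $\ell_1$ are optimal, up to constants, at polynomial accuracy. Explicit families of optimal size remain open.

**AI use statement.** This paper, including its proofs, was produced by an AI system. It contains no experiments or numerical computations.

## A PROOFS

Throughout, $\zeta$ is a standard Gaussian vector and $\varphi_v$ is the $N(0,v)$ density. Put $\mathrm{He}_j(u;\zeta):=\|u\|_2^j\,\mathrm{He}_j(\langle u,\zeta\rangle/\|u\|_2)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. We use two standard facts.

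- The degree-$j$ Hermite component of $f(\langle u,\zeta\rangle)$ is $\frac1{j!}\,\mathbb E[f^{(j)}(\langle u,\zeta\rangle)]\,\mathrm{He}_j(u;\zeta)$.
- $\mathbb E[\mathrm{He}_j(u;\zeta)\,\mathrm{He}_j(u';\zeta)]=j!\,\langle u,u'\rangle^j$.

### A.1 Proof of Lemma 1

Let $Q\succeq0$ be supported on $V$ with $\|Q\|_F\le\sqrt k/2$. Then $\operatorname{tr}Q\le k/2$. So $S:=Q-\frac{\operatorname{tr}Q}kI_V$ is a probe, and $\langle A,S\rangle=\langle A^V,Q\rangle$.

Write $A^V=A_+-A_-$ with positive and negative parts. One of them has Frobenius norm at least $\|A^V\|_F/\sqrt2$. Taking $Q$ proportional to it gives the first bound. For the second, let $Q$ be half the projector onto the range of $A_+$. Since $A^V$ is traceless, $\langle A^V,Q\rangle=\frac12\operatorname{tr}A_+=\frac14\|A^V\|_{S_1}$. □

### A.2 Proof of Lemma 2

The optimal $2^b$-level Gaussian codebook $\boldsymbol C^*$ is unique (Kieffer, 1983), and hence symmetric. The codebooks of $P_d$ converge to it (Pollard, 1982).

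Let $J(s):=h(1+s)-h(1)-h'(1)s$. By (K1), $h'(v)=-\sum_iw_i\varphi_v(t_i)$. The ratio $J/\Psi$ extends to the compact set $[-\frac12,\infty]$, with value $h''(1)/2$ at $0$ and $-h'(1)>0$ at $\infty$. The extension is jointly continuous in $s$ and the codebook. It therefore suffices to show that it is positive for $\boldsymbol C^*$.

*Case $s\ne0$.* Let $\mathcal D(\boldsymbol C)$ be the Gaussian distortion of a codebook. Then $h(v)=v\,(\mathcal D(\boldsymbol C^*/\sqrt v)-1)$. Optimality gives $h'(1)=h(1)$. With $v=1+s$,
$$J(s)=v\big(\mathcal D(\boldsymbol C^*/\sqrt v)-\mathcal D(\boldsymbol C^*)\big),$$
which is positive by uniqueness.

*Case $s=0$.* Write $\varphi=\varphi_1$. Then $2h''(1)=\sum_iw_i\varphi(t_i)(1-t_i^2)$. Let $\pi_i$ and $v_i>0$ be the probability and conditional variance of cell $i$, whose conditional mean is $c_i$. Integration by parts gives
$$\pi_ic_i=\varphi(t_{i-1})-\varphi(t_i),\qquad \pi_i(1-v_i)=\tfrac12w_{i-1}\varphi(t_{i-1})+\tfrac12w_i\varphi(t_i),$$
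where terms at $\pm\infty$ vanish. Consequently
$$\sum_i\pi_ic_i^2=\sum_iw_i\varphi(t_i),\qquad \sum_i\pi_ic_i^2(1-v_i)=\sum_iw_i\varphi(t_i)\frac{c_i^2+c_{i+1}^2}2\ge\sum_iw_i\varphi(t_i)\,t_i^2 .$$
Subtracting gives $2h''(1)\ge\sum_i\pi_ic_i^2v_i>0$. □

### A.3 Proof of Theorem 1

Constants here depend only on $b$. By enlarging $C_b$ we may assume that $d$ is large and $N\le d^2$. Then $\mu$ has at most $d^3$ atoms.

Put $U(y,v):=\mathbb E\,g(y+\sqrt v\,G)$. By (K1),
$$\partial_vU=\tfrac12\partial_y^2U=-\sum_iw_i\varphi_v(y-t_i).$$
So $\partial_vU$, $\partial_v^2U$ and $\partial_y^2\partial_vU$ are bounded on $v\ge1/8$.

*Step 1 (a splitting of the space).* Choose a uniformly random orthogonal decomposition $\mathbb R^d=V_1\oplus V_2\oplus V_3$ with dimensions $d_1=d_2=\lfloor d/4\rfloor$ and $d_3\ge d/2$. In this section and the next, $a_i:=I_{V_i}a$. By concentration on the sphere, polarization and a union bound, we may fix a decomposition with
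$$\Big|\langle a_i,a_i'\rangle-\frac{d_i}d\langle a,a'\rangle\Big|\le d^{-1/3}\quad\text{for all atoms }a,a'\text{ and all }i.\tag{2}$$
Indeed, each of these inequalities fails with probability at most $C\exp(-cd^{1/3})$. In particular $\|a_3\|_2^2\ge1/4$. Put $v_a:=1-\|a_1\|_2^2$.

*Step 2 (probes on the sphere).* Fix $z\in V_1$ and $S\in\mathcal S(V_2)$. Let
$$\Sigma:=I_{V_2}+S,\qquad Z:=z+\Sigma^{1/2}\zeta,\qquad \lambda:=\frac{d-\|Z\|_2^2}{d_3},\qquad \xi:=\frac{d_1-\|z\|_2^2}{d_3}.$$
Then $\lambda-1=\xi-(\zeta^\top\Sigma\zeta-\operatorname{tr}\Sigma)/d_3$. Since $\operatorname{tr}\Sigma^2\le d/2$, we have $\mathbb E(\lambda-1)^2\le\xi^2+4/d$.

If $|\lambda-1|\le\frac12$, set $X:=Z+\sqrt{\lambda d_3}\,\theta$, with $\theta$ uniform on the unit sphere of $V_3$. Otherwise let $X$ be a fixed vector of norm $\sqrt d$. In both cases $\|X\|_2=\sqrt d$. Hence $\Gamma(z,S):=\mathbb E\,\mathrm{gap}(X/\sqrt d)$ satisfies $\Gamma\le\varepsilon_+(\nu)$ and $|\Gamma|\le\varepsilon(\nu)$.

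We claim that
$$\mathbb E_\theta\!\int g(\langle a,X\rangle)\,d\mu=\int\Big[U+(\lambda-1)\|a_3\|_2^2\,\partial_vU\Big]\big(\langle a,Z\rangle,\|a_3\|_2^2\big)\,d\mu+O\big((\lambda-1)^2+\tfrac1d\big).$$
If $|\lambda-1|\le\frac12$, then $\langle a,X\rangle=\langle a,Z\rangle+\sqrt\lambda\,\|a_3\|_2\,Y$ with $Y\sim P_{d_3}$. By (K1) and (K2), replacing $Y$ by $G$ costs $O(1/d)$. Taylor's formula in $v$ then gives the claim. If $|\lambda-1|>\frac12$, both integrals are $O(1+|\lambda-1|)=O((\lambda-1)^2)$. This uses the linear growth of $g$ and the bound $\int|\langle a,Z\rangle|\,d\mu\le\|Z\|_2/\sqrt d$ from (1).

Now average over $\zeta$. Gaussian integration by parts gives
$$\mathbb E\big[(\zeta^\top\Sigma\zeta-\operatorname{tr}\Sigma)\,f(\langle a,Z\rangle)\big]=\|\Sigma a\|_2^2\;\mathbb Ef''(\langle a,Z\rangle),\tag{3}$$
and $\int\|\Sigma a\|_2^2\,d\mu=\operatorname{tr}\Sigma^2/d\le\frac12$. Also $\mathbb E_{P_d}\,g=h(1)+O(1/d)$ by (K2). Therefore
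$$\Gamma(z,S)=\int\Big[U+\xi\|a_3\|_2^2\,\partial_vU\Big]\big(\langle a,z\rangle,\,v_a+s_a\big)\,d\mu-h(1)+O\big(\xi^2+\tfrac1d\big).\tag{4}$$
Note that $v_a+s_a\ge\|a_3\|_2^2\ge1/4$.

*Step 3 (the remainder is small for every probe).* Keep $S$ fixed and let $z\sim N(0,I_{V_1})$. Then $\mathbb E\xi^2=O(1/d)$ and $\mathbb E\xi^4=O(1/d^2)$. The term of (4) that is linear in $\xi$ has mean $O(1/d)$, by the same integration by parts as in (3). The first term has mean $\int h(1+s_a)\,d\mu$. Since $\int s_a\,d\mu=\operatorname{tr}S/d=0$,
$$\mathbb E_z\,\Gamma(z,S)=\int J(s_a)\,d\mu+O(1/d).$$
Put $\varepsilon_*:=\varepsilon_+(\nu)+1/d$. Lemma 2 now gives
$$\sup_{S\in\mathcal S(V_2)}\int\Psi(s_a)\,d\mu\le C\varepsilon_*,\qquad \mathbb E_z\,\Gamma(z,0)=O(1/d).\tag{5}$$

*Step 4 (upper bound on the Hessian).* Define
$$A(z):=\int\partial_vU(\langle a,z\rangle,v_a)\,aa^\top d\mu(a).$$
The derivative bounds give
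$$U(y,v_a+s_a)-U(y,v_a)=s_a\,\partial_vU(y,v_a)+O(\Psi(s_a)).$$
They also show that the term linear in $\xi$ changes by $O(|\xi|\min(|s_a|,1))=O(\xi^2+\Psi(s_a))$. Subtract (4) at $S=0$ from (4) and use (5):
$$\langle A(z),S\rangle=\Gamma(z,S)-\Gamma(z,0)+O(\varepsilon_*+\xi^2).\tag{6}$$
This holds uniformly in $z$ and $S$, so $S$ may depend on $z$. Lemma 1 yields
$$\mathbb E\|A(z)^{V_2}\|_F^2\le C\,\big(\varepsilon(\nu)+1/d\big)^2/d.\tag{7}$$

*Step 5 (lower bound on the Hessian).* Let $\beta_j:=\partial_y^j\partial_vU(0,1)=\frac12\mathbb E[g(G)\,\mathrm{He}_{j+2}(G)]$. For the Gaussian codebook, $g$ is even and is not a polynomial. So $\beta_j\neq0$ for infinitely many even $j$. Call such a $j\ge8$ *admissible*, and fix one. By continuity, $|\beta_j|\ge c_j$ for the codebook of $P_d$ when $d$ is large.

Since $\|a_1\|_2^2+v_a=1$, the degree-$j$ Hermite component of $A(z)^{V_2}$ is
$$\frac{\beta_j}{j!}\int\mathrm{He}_j(a_1;z)\,(aa^\top)^{V_2}\,d\mu(a).\tag{8}$$
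Its mean squared Frobenius norm is $\frac{\beta_j^2}{j!}\iint K_j\,d\mu\,d\mu$, where
$$K_j(a,a'):=\langle a_1,a_1'\rangle^j\Big(\langle a_2,a_2'\rangle^2-\frac{\|a_2\|_2^2\,\|a_2'\|_2^2}{d_2}\Big).$$

Let $\rho=\langle a,a'\rangle$. If $|\rho|\ge10d^{-1/3}$, then (2) gives $|\langle a_i,a_i'\rangle|\ge|\rho|/10\ge d^{-1/3}$ for $i=1,2$. In that case $K_j\ge\frac12(\rho/10)^{j+2}$. Otherwise $|\langle a_1,a_1'\rangle|\le4d^{-1/3}$, and $K_j\ge-(4d^{-1/3})^j/d_2$. In both cases
$$K_j(a,a')\ge c_j\langle a,a'\rangle^{j+2}-C_j\,d^{-10/3}.\tag{9}$$
The diagonal terms give $\iint\langle a,a'\rangle^{j+2}\,d\mu\,d\mu\ge\sum_a\mu(a)^2\ge1/(Nd)\ge d^{-3}$. So $\mathbb E\|A(z)^{V_2}\|_F^2\ge c/(Nd)$ for large $d$. Comparing with (7) proves the theorem. □

### A.4 Proof of Theorem 2

We keep the notation of Section A.3 and fix an integer $m\ge1$. Constants may now depend on $b$ and $m$. Again we may assume that $d$ is large and $N\le d^2$.

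By (6), $\sup_S\langle A(z),S\rangle\le\varepsilon_+(\nu)-\Gamma(z,0)+C(\varepsilon_*+\xi^2)$. Averaging over $z$, and using (5) and Lemma 1, gives the first bound below. The second follows from (1) and the boundedness of $\partial_vU$.
$$\mathbb E\|A(z)^{V_2}\|_{S_1}\le C\varepsilon_*,\qquad \|A(z)^{V_2}\|_{\rm op}\le C/d.\tag{10}$$
We will bound the nuclear norm from below by pairing $A(z)^{V_2}$ with a test matrix.

*Step 1 (a regular set of atoms).* For even $k$ put $\varrho_k(a):=\int\langle a,a'\rangle^k\,d\mu(a')$. This is nonincreasing in $k$, with $\varrho_2(a)=1/d$ and $\varrho_k(a)\ge\mu(a)$. Let $k_0=2$. Choose $k_1,\dots,k_m$ such that $k_i\ge2k_{i-1}$ and $k_i-2$ is admissible.

The atoms with $\mu(a)\ge1/(2Nd)$ have total mass at least $\frac12$. For each of them, some $i\le m$ satisfies $\varrho_{k_{i-1}}(a)\le(2N)^{1/m}\varrho_{k_i}(a)$. The range $[1/(2Nd),1/d]$ is covered by $m$ intervals whose endpoints have ratio $(2N)^{1/m}$. So there are an index $i$, a level $\varrho\ge1/(2Nd)$, and a set $\Lambda$ of atoms with $\mu(\Lambda)\ge1/(2m^2)$ such that
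$$\varrho_{k_i}(a)\ge\varrho,\qquad \varrho_{k_{i-1}}(a)\le(2N)^{2/m}\varrho\qquad(a\in\Lambda).$$
Set $j=k_i-2$ and $W(z):=\int_\Lambda\mathrm{He}_j(a_1;z)\,a_2a_2^\top\,d\mu$. By (8), (9) and $\varrho\ge1/(2d^3)$,
$$\big|\mathbb E\langle A(z)^{V_2},W(z)\rangle\big|=|\beta_j|\,\Big|\int_\Lambda\!\int K_j\,d\mu\,d\mu\Big|\ge c\varrho.\tag{11}$$

*Step 2 (reduction to deterministic matrices).* Let $q=2m$. We use two inequalities.

- The Maurey–Pisier inequality (Pisier, 1986): for a polynomial $F$ with values in a normed space and an independent copy $\zeta'$ of $\zeta$,
$$\mathbb E\|F(\zeta)-\mathbb EF\|^q\le(\pi/2)^q\,\mathbb E\|DF(\zeta)\zeta'\|^q.$$
- The noncommutative Khintchine inequality (Lust-Piquard, 1986): for rectangular matrices $B_l$ with block row $\mathrm{row}(B)$ and block column $\mathrm{col}(B)$,
$$\mathbb E\Big\|\sum_l\zeta_lB_l\Big\|_{S_q}^q\le C_q\big(\|\mathrm{row}(B)\|_{S_q}^q+\|\mathrm{col}(B)\|_{S_q}^q\big).$$

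Apply the first inequality $j$ times. Up to a constant, this replaces $\mathrm{He}_j(a_1;z)$ by $\prod_{l\le j}\langle a_1,\zeta^{(l)}\rangle$ with independent Gaussian vectors. Then apply the second to each $\zeta^{(l)}$ in turn, as in Haagerup & Pisier (1993). Each application appends a tensor factor $a_1$ on the left or on the right. Hence
$$\big(\mathbb E\|W\|_{S_q}^q\big)^{1/q}\le C\max_{0\le l\le j}\|X_lX_{j-l}^\top\|_{S_q},$$
where $X_l$ has columns $\sqrt{\mu(a)}\;a_1^{\otimes l}\otimes a_2$ for $a\in\Lambda$.

*Step 3 (their norms).* Let $\mathcal G_k:=\big(\sqrt{\mu(a)\mu(a')}\,\langle a,a'\rangle^k\big)_{a,a'\in\Lambda}$. The columns of $X_l$ are images of $\sqrt{\mu(a)}\,a^{\otimes(l+1)}$ under one projection. So $\|X_l\|_{\rm op}^2\le\|\mathcal G_{l+1}\|_{\rm op}$.

The norm $\|\mathcal G_k\|_{\rm op}$ is nonincreasing in $k$, because entrywise multiplication by a correlation matrix is a contraction. By (1), $\|\mathcal G_1\|_{\rm op}\le1/d$. The Schur test with the vector $(\sqrt{\mu(a)})_a$ gives $\|\mathcal G_{k_{i-1}}\|_{\rm op}\le(2N)^{2/m}\varrho$.

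One of $l+1$ and $j-l+1$ is at least $k_i/2\ge k_{i-1}$. All the matrices have rank at most $Nd$. Therefore
$$\big(\mathbb E\|W\|_{S_q}^q\big)^{1/q}\le C\,(Nd)^{1/q}\,N^{1/m}\sqrt{\varrho/d}.$$

*Step 4 (conclusion).* Let $q'$ be the exponent conjugate to $q$. By (10),
$$\big(\mathbb E\|A(z)^{V_2}\|_{S_{q'}}^{q'}\big)^{1/q'}\le C\varepsilon_*^{1-1/q}d^{-1/q}.$$
Hölder's inequality and (11) now give
$$\varepsilon_*^{1-1/(2m)}\ge c\,N^{-3/(2m)}\sqrt{\varrho d}\ge c\,N^{-1/2-3/(2m)}.$$
Thus $\varepsilon_*\ge cN^{-(m+3)/(2m-1)}$. The exponent tends to $-\frac12$ as $m\to\infty$. □

### A.5 Proof of Proposition 1

The function $f(u):=\frac1d\sum_jg(\sqrt d\,u_j)$ is concave and $2B$-Lipschitz. Up to an additive constant, $\mathrm{gap}(x)=\frac1N\sum_lf(\Pi_lx)$.

*(a)* Let the $\Pi_l$ be independent Haar matrices. Write two unit vectors as $x=u+v$ and $x'=u-v$, with $u\perp v$. Given $\Pi u$, the difference $f(\Pi x)-f(\Pi x')$ is an odd, $4B$-Lipschitz function of $\Pi v$. The vector $\Pi v$ is uniform on a sphere of radius $\|v\|_2$ and dimension at least $d-2$. So the difference is centered and subgaussian with constant $CB\|x-x'\|_2/\sqrt d$.

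Averaging over $l$ divides this constant by $\sqrt N$. Dudley's inequality then gives
$$\mathbb E\sup_{x,x'}|\mathrm{gap}(x)-\mathrm{gap}(x')|\le CB/\sqrt N.$$
Since the gap averages to zero over $x$, the claim follows.

*(b)* Draw first-stage signs $D_1,\dots,D_N$ and put $u_l:=HD_lx$. Fix a unit $x$. Each $\sqrt d\,(u_l)_j$ is 1-subgaussian, so $\mathbb E\exp(d\|u_l\|_\infty^2/4)\le\sqrt2\,d$. By (K3) and $\|u_l\|_4\le1$, we also have $\mathbb E\exp\|u_l\|_4^4\le e^{6/d}$. Hence the bounds
$$\frac1N\sum_l\|u_l\|_\infty^2\le\frac{4\log(8d)}d,\qquad \frac1N\sum_l\|u_l\|_4^4\le\frac9d$$
fail with probabilities at most $(\sqrt2/8)^N$ and $e^{-3N/d}$.

Since $N\ge d^2$, some choice of the $D_l$ satisfies both bounds on a $\frac12$-net of at most $5^d$ points. The left sides are the second and fourth powers of norms of $x$. So the bounds hold for all unit $x$, with extra factors 4 and 16.

Now draw the second-stage signs. By (K1) and (K2), $|\mathbb E\,\mathrm{gap}(x)|\le CB/d$ for every $x$. As a function of these $Nd$ signs, $\mathrm{gap}(x)$ is concave, with Lipschitz constant at most
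$$\frac{2B}N\Big(\sum_l\|u_l\|_\infty^2\Big)^{1/2}\le CB\sqrt{\frac{\log d}{Nd}}.$$
A concave $\ell$-Lipschitz function of independent signs deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/\ell^2}$ (Talagrand, 1995). For $t=KB/d$ this is at most $Ce^{-cK^2d\log d}$. With $K$ a large constant, a union bound covers a $\frac1d$-net of $(3d)^d$ points. The gap is $2B$-Lipschitz in $x$, which completes the proof. □

### A.6 Proof of Lemma 3

Take $\tau_j=\frac12\big(1-\cos\frac{j\pi}{n-1}\big)$ for $0\le j<n$. Let $\alpha_j$ be the derivative at $0$ of the $j$-th Lagrange basis polynomial. Its sign is $(-1)^{j+1}$.

The rule $\phi'(0)=\sum_j\alpha_j\phi(\tau_j)$ is exact for polynomials of degree less than $n$. Apply it to the Chebyshev polynomial $T_{n-1}(1-2\tau)$, whose value at $\tau_j$ is $(-1)^j$. This gives $\sum_j|\alpha_j|=2(n-1)^2$, as in Markov's inequality.

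For smooth $\phi$, the error of the rule is $-\prod_{j\ge1}\tau_j$ times the divided difference $\phi[0,0,\tau_1,\dots,\tau_{n-1}]$. By the Hermite–Genocchi formula, this equals $-\int\phi^{(n)}d\chi$, where $\chi$ is a positive measure on $[0,1]$ of mass at most $1/n!$. Thus
$$R(y,s)=-s^n\int\partial_v^nU(y,1+\tau s)\,d\chi(\tau).\tag{12}$$

Let $T$ be the Taylor polynomial of the cosine of degree $2\lfloor p/2\rfloor$. The difference $\cos-T$ has one sign. By scaling,
$$|y|^p=\gamma_p\int_0^\infty\big(\cos\omega y-T(\omega y)\big)\,\omega^{-1-p}\,d\omega\qquad\text{with }\gamma_p\ne0.$$
After Gaussian smoothing, the $T$ term is a polynomial in $v$ of degree less than $n$. So
$$\partial_v^nU(y,v)=\gamma_p\int_0^\infty\cos(\omega y)\,(\omega^2/2)^n\,e^{-\omega^2v/2}\,\omega^{-1-p}\,d\omega.\tag{13}$$
This is largest in absolute value at $y=0$, where it has the sign of $\gamma_p$. Since $n$ is even, (12) gives both the domination and the sign claim.

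Finally, $U(0,v)=U(0,1)\,v^{p/2}$. So $|\partial_v^nU(0,v)|\le C_p\,n!\,2^n$ for $v\ge\frac12$, and (12) gives the last bound. □

### A.7 Proof of Theorem 3 and its corollaries

Constants depend only on $p$, and $d$ is large. Let $\varepsilon=\mathrm{disc}_p(\mu)$. Since $M\ge d$, we may assume that $\varepsilon$ is less than a small constant. By homogeneity,
$$\Big|\int|\langle a,z\rangle|^p\,d(\mu-\sigma)\Big|\le C\varepsilon\,\big(\|z\|_2/\sqrt d\big)^p\qquad(z\in\mathbb R^d).\tag{14}$$
Fix an even $n\in[4\kappa+p+2,\,4\kappa+p+4]$. The bound on $M$ gives $n\le d^{1/4}/3$. Let $U$ and $R$ be as in Lemma 3.

*Step 1 (a substitute for orthogonality).* Every quadratic form on $\mathbb R^d$ is a multiple of the Euclidean form on some subspace of dimension $k=\lceil d/2\rceil$. To see this, pair eigenvectors above and below a median eigenvalue. In each such plane choose a unit vector on which the form takes the median value. If $d$ is odd, add the middle eigenvector.

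Let $V$ be such a subspace for $\int aa^\top d\mu$. Then every $S\in\mathcal S(V)$ has $\int s_a\,d\mu=\int s_a\,d\sigma=0$.

*Step 2 (upper bound on the Hessian).* For $S\in\mathcal S(V)$ and $\tau\in[0,1]$, define
$$F_z(\tau):=\int U(\langle a,z\rangle,1+\tau s_a)\,d(\mu-\sigma),\qquad A(z):=\int\partial_vU(\langle a,z\rangle,1)\,aa^\top d(\mu-\sigma).$$
Averaging (14) over $N(z,I+\tau S)$, whose covariance has trace $d$, gives
$$|F_z(\tau)|\le C\varepsilon\big(1+(\|z\|_2/\sqrt d)^p\big).\tag{15}$$
By the definition of $R$,
$$\langle A(z),S\rangle=\sum_j\alpha_jF_z(\tau_j)+\int R(\langle a,z\rangle,s_a)\,d(\mu-\sigma).\tag{16}$$

We first bound the remainder under $\sigma$. Gaussian hypercontractivity gives $\|\zeta^\top S\zeta\|_{L^n}\le n\sqrt2\,\|S\|_F\le n\sqrt{2d}$. The norm and direction of $\zeta$ are independent, and $\mathbb E\|\zeta\|_2^{2n}\ge d^n$. So $\int|s_a|^n\,d\sigma\le(n\sqrt{2/d})^n$. By Lemma 3,
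$$\int|R(0,s_a)|\,d\sigma\le C(3n/\sqrt d)^n\le Cd^{-n/4}\le C/M.$$

We next bound it under $\mu$. At $z=0$ the left side of (16) vanishes by Step 1. Since $R(0,\cdot)$ has one sign,
$$\int|R(0,s_a)|\,d\mu=\Big|\int R(0,s_a)\,d\mu\Big|\le C\big(n^2\varepsilon+1/M\big).$$
By the domination in Lemma 3, these two estimates bound the remainder in (16) at every $z$. Lemma 1 then gives
$$\sqrt d\;\|A(z)^V\|_F\le Cn^2\varepsilon\big(1+(\|z\|_2/\sqrt d)^p\big)+C/M.\tag{17}$$

*Step 3 (a Hermite component of the Hessian).* Let $z=\sqrt n\,I_V\zeta$ and $r:=n/2+1$. For $a\in\mathbb S^{d-1}$ put $a_V:=I_Va$, $\hat a:=a_V/\|a_V\|_2$ and $u:=n\|a_V\|_2^2$. Points with $a_V=0$ contribute nothing to $A(z)^V$. By the heat equation,
$$\mathbb E\,\partial_y^n\partial_vU(\langle a,z\rangle,1)=2^{n/2}\partial_v^rU(0,1+u)=2^{n/2}\,U(0,1)\,r!\binom{p/2}r(1+u)^{p/2-r}.$$
Keeping only the Hermite component of degree $n$ gives
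$$\mathbb E\|A(z)^V\|_F^2\ge\beta^2\,\Big\|\int\omega(a)\,\Theta(\hat a)\,d(\mu-\sigma)\Big\|^2,$$
where the norm is the Euclidean norm on tensors and
$$\omega(a):=\Big(\frac{1+u}n\Big)^{p/2}\Big(\frac u{1+u}\Big)^r,\qquad \Theta(\hat a):=\hat a^{\otimes n}\otimes\Big(\hat a\hat a^\top-\frac{I_V}k\Big),$$
$$\beta^2:=U(0,1)^2\,n^{p-2}\,\frac{2^n(r!)^2}{n!}\binom{p/2}r^2.$$
Since $p/2$ is not an integer, $\big|\binom{p/2}r\big|\ge c\,r^{-1-p/2}$. Also $2^n((n/2)!)^2/n!\ge\sqrt n$. Therefore $\beta^2\ge c\,n^{-3/2}$.

*Step 4 (the atoms cannot cancel it).* We have $\|a_V\|_2^p\exp(-\|a_V\|_2^{-2})\le\omega(a)\le C$. Averaging (14) over $I_V\zeta$ gives
$$\int\|a_V\|_2^p\,d\mu\ge\int\|a_V\|_2^p\,d\sigma-C\varepsilon\ge c.$$
So $\|a_V\|_2\ge c$ on a set of $\mu$-measure at least $c$, and hence $\int\omega\,d\mu\ge c$.

With $\rho=\langle\hat a,\hat a'\rangle$, we have $\langle\Theta(\hat a),\Theta(\hat a')\rangle=\rho^n(\rho^2-1/k)$. This is at least $-k^{-r}$ everywhere and at least $\frac12$ on the diagonal. By Cauchy–Schwarz over the $M$ atoms,
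$$\Big\|\int\omega\,\Theta\,d\mu\Big\|^2\ge\frac1{2M}\Big(\int\omega\,d\mu\Big)^2-Ck^{-r}.$$
Under $\sigma$, the vector $\hat a$ is uniform on the unit sphere of $V$. So
$$\Big\|\int\omega\,\Theta\,d\sigma\Big\|^2\le C\,\mathbb E\rho^{2r}\le C(2r/k)^r.$$
Since $r\ge2\kappa+2$, we have $k^{-r}\le(2r/k)^r\le d^{-r/2}\le1/(Md)$. The triangle inequality now gives
$$\big(\mathbb E\|A(z)^V\|_F^2\big)^{1/2}\ge c\,n^{-3/4}M^{-1/2}.$$

Compare this with (17), using $\mathbb E(\|z\|_2/\sqrt d)^{2p}\le Cn^p$:
$$c\,n^{-3/4}\sqrt{d/M}\le Cn^{2+p/2}\varepsilon+C/M.$$
For large $d$, the last term is less than half of the left side. Since $n\le C\kappa$, the bound on $\mathrm{disc}_p$ follows.

*Step 5 (caps).* Let $\varepsilon=\mathrm{disc}_{\rm cap}(\mu)$, again assumed small. Repeat the argument with $U(y,v):=\varphi_v(y)$ and $p=-1$. Formula (13) holds with $\gamma_{-1}=1/\pi$, and $U(0,v)=U(0,1)\,v^{-1/2}$. So Lemma 3 and the formulas of Step 3 remain valid. Three estimates change.

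- $F_z(\tau)$ is the average of $\int\varphi_{1/2}(\langle a,Z\rangle)\,d(\mu-\sigma)$ over $Z\sim N(z,\frac12I+\tau S)$. The function $\varphi_{1/2}$ has total variation less than 2. So (15) becomes $|F_z(\tau)|\le2\varepsilon$.
- With $t=r/(1+u)$, we have $2^{-1/2}\exp(-\|a_V\|_2^{-2})\le\omega(a)\le\sqrt{2t}\,e^{-t}\le1$.
- The set $\{a:|\langle a,I_V\zeta\rangle|\ge\frac12\}$ is a union of two caps, and its expected $\sigma$-measure is at least $c$. Its expected $\mu$-measure is at most $4\int\|a_V\|_2^2\,d\mu$. So $\int\|a_V\|_2^2\,d\mu\ge c$, and again $\int\omega\,d\mu\ge c$.

We obtain $c\,n^{-3/4}\sqrt{d/M}\le Cn^2\varepsilon+C/M$, which gives the bound on $\mathrm{disc}_{\rm cap}$. □

*Proof of Corollary 2.* Let $T$ be an embedding into $\mathbb R^M$. It is injective, so $M\ge d$. We may assume $M\le d/\varepsilon^2$. Then $M\le\exp(d^{1/5})$ for large $d$, and $\kappa\le1+2\log(1/\varepsilon)/\log d$.

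Let $\mu$ put mass proportional to $\|T_i\|_2^p$ on the direction of each nonzero row $T_i$. The ratio in the definition of $\mathrm{disc}_p$ is proportional to $\|Tx\|_p^p$, and its mean over $x$ is 1. So $\mathrm{disc}_p(\mu)\le(1+\varepsilon)^p-1\le C_p\varepsilon$. Theorem 3 gives the claim. □

*Proof of Corollary 3.* At one bit, $g(y)=B^2-2B|y|$ with $B=\mathbb E_{P_d}|Y|\ge\sqrt{2/\pi}$. By (1), $\varepsilon(\nu)=2B^2\,\mathrm{disc}_1(\mu)$. Apply Theorem 3 with $p=1$ and $M=Nd$. □
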